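# ROBUST SYSTEM IDENTIFICATION: A SHORT PROOF BY COMPARISON WITH RIDGE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Park, Hanasusanto and Li showed that a robust least squares estimate, defined through a Schatten-norm ball around the empirical second-moment matrix, identifies a stable linear system from one trajectory at the rate $\widetilde{\mathcal O}(1/\sqrt T)$. We give a short, self-contained proof of this theorem. The main observation is that the robust estimate agrees with an ordinary ridge estimate along its leading singular direction. As a result, its error is controlled by a single covariance deviation, which we bound with scalar exponential moments. The proof uses no small-ball condition, self-normalized martingale bound or Hanson–Wright inequality. It also removes the burn-in time and the dimensional prefactor from the original statement.

## 1 INTRODUCTION

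A controller designed from data is only as reliable as the model behind it, so one wants to know how far an estimated model can be from the truth after $T$ observations. When these come from one trajectory, the samples are dependent. Analyses of the least squares estimate (LSE) then usually have two parts. One shows that the empirical Gram matrix is well conditioned, a property called *persistent excitation*. The other bounds the correlation between the noise and the regressors.

Park et al. (2025), hereafter PHL, introduced a robust LSE that minimizes the worst squared loss over a Schatten $p$-norm ball of second-moment matrices. Their main result, Theorem 2 of that paper, bounds its identification error by a multiple of the radius of the ball, which is $\widetilde{\mathcal O}(1/\sqrt T)$.

Their proof has three stages. Lagrangian duality turns the estimate into a regularized LSE. The radius is then found by bounding five block terms, using the Hanson–Wright inequality, a self-normalized martingale bound, a perturbation inequality for matrix square roots, and i.i.d. covariance concentration. Finally, the block martingale small-ball method gives persistent excitation, and hence strong convexity, after a burn-in time.

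We show that these tools can be avoided. Our contributions are the following.

i. We compare the robust LSE with a ridge estimate by a few lines of linear algebra. The ridge parameter is large enough to make up for any excitation that the sample lacks, so persistent excitation never has to be proved.

ii. We obtain an explicit radius from one scalar calculation, valid for martingale difference noise. It treats the whole second-moment matrix at once.

iii. Together these give the theorem of PHL for every $p\in[1,\infty]$, with a smaller constant, no burn-in time and no factor $\sqrt{\min\{n,m\}}$.

Beyond classical inequalities, we quote only two textbook facts: the subdifferential of a maximum, and the standard net of the sphere. Both are stated where they are used.

### FURTHER LITERATURE REVIEW

The closest work is PHL, and we know of no other proof of their theorem. The estimator and its regularized form are theirs, as is the idea of bounding the residual by combining covariance deviation with the population normal equation. We reprove what we need. Their probabilistic arguments build on Abbasi-Yadkori & Szepesvári (2011), Simchowitz et al. (2018) and Jedra & Proutiere (2020).

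Yang & Shin (2026) also reduce identification to one covariance event. They treat the unregularized LSE with i.i.d. noise and need the deviation to be small. Petreczky et al. (2026) derive parameter bounds from excess-risk bounds for bounded data, at the slower rate $\widetilde{\mathcal O}(T^{-1/4})$.

Several of our ingredients are classical. El Ghaoui & Lebret (1997) interpret robust least squares with one response as ridge regression with a data-dependent weight. Using regularization to absorb an error in the operator is a standard idea for ill-posed problems; see, for example, Goncharsky et al. (1974). Our addition is the comparison for matrix parameters and general Schatten penalties, where the estimate need not be a ridge estimate.

Expanding sample covariances in lagged products of innovations is standard for linear processes (Phillips & Solo, 1992; Mendes & Lopes, 2023). We bound these products with Gaussian linearization, as in Hsu et al. (2012), and a supermartingale and Cauchy–Schwarz step familiar from decoupling (de la Peña & Giné, 1999). Ziemann (2025) uses the same martingale structure of off-diagonal terms to prove the Hanson–Wright inequality.

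### NOTATION

We write $\|X\|_p$ for the Schatten $p$-norm, $\|X\|$ for the operator norm and $\|X\|_F$ for the Frobenius norm. For a vector, $\|v\|$ is the Euclidean norm. Throughout, $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. The symbols $\rho$, $\lambda_{\min}$ and $\succeq$ denote spectral radius, least eigenvalue and the semidefinite order. A tuple of vectors stands for their vertical concatenation.

## 2 PROBLEM STATEMENT

We observe the states $x_t\in\mathbb R^n$ and inputs $u_t\in\mathbb R^m$ of the system

$$x_{t+1}=A^\star x_t+B^\star u_t+w_t=\theta^\star z_t+w_t,\qquad t=0,\dots,T-1, \tag{1}$$

where $z_t=(x_t,u_t)$. The task is to estimate $\theta^\star=[A^\star\ B^\star]$.

### 2.1 LEAST SQUARES ESTIMATE

Put $d=2n+m$ and $y_t=(x_{t+1},z_t)\in\mathbb R^d$. Partition the empirical and expected second moments accordingly:

$$\widehat\Omega=\frac1T\sum_{t=0}^{T-1}y_ty_t^\top=\begin{bmatrix}\widehat Q&\widehat W\\ \widehat W^\top&\widehat E\end{bmatrix},\qquad \Omega^\star=\mathbb E\,\widehat\Omega=\begin{bmatrix}Q^\star&W^\star\\ W^{\star\top}&E^\star\end{bmatrix}.$$

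With $G(\theta)=[I_n\ \ {-\theta}]^\top[I_n\ \ {-\theta}]$, the LSE minimizes the average squared residual

$$\operatorname{tr}\big(G(\theta)\widehat\Omega\big)=\operatorname{tr}\widehat Q-2\operatorname{tr}(\theta^\top\widehat W)+\operatorname{tr}(\theta\widehat E\theta^\top). \tag{2}$$

## 3 ROBUST LEAST SQUARES ESTIMATE

For a radius $\epsilon>0$, a robust LSE is any matrix

$$\widehat\theta\in\arg\min_\theta\ \max_{\Omega\in\mathcal U}\ \operatorname{tr}\big(G(\theta)\Omega\big),\qquad \mathcal U=\{\Omega\succeq0:\|\Omega-\widehat\Omega\|_p\le\epsilon\}. \tag{3}$$

Our first result is deterministic and holds for every data set. All proofs are in the appendix.

**Theorem 1.** *(Deterministic error bound). A minimizer in (3) exists. With $N=\widehat W-\theta^\star\widehat E$, every minimizer satisfies*

$$\|\widehat\theta-\theta^\star\|\le\frac{2\,\big(\|N\|+\epsilon\|\theta^\star\|\big)}{\lambda_{\min}(\widehat E)+\epsilon\,n^{-1/p}}. \tag{4}$$

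The second term in the denominator replaces persistent excitation. Once it exceeds $\|\widehat E-E^\star\|$, the denominator is at least $\lambda_{\min}(E^\star)$, even if $\widehat E$ is singular.

## 4 PERFORMANCE GUARANTEES

### 4.1 ASSUMPTIONS

Let $(\mathcal F_t)_{t\ge-1}$ be a filtration to which $(w_t,u_t)$ is adapted.

**A1.** The system satisfies $\rho(A^\star)<1$ and starts at $x_0=0$.

**A2.** The noise satisfies $\mathbb E[w_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[w_tw_t^\top\mid\mathcal F_{t-1}]=\Sigma_w$, for a fixed matrix $\Sigma_w\succeq\sigma_w^2I_n\succ0$.

**A3.** For all $v$, we have $\mathbb E[e^{v^\top w_t}\mid\mathcal F_{t-1}]\le e^{\kappa_w^2\|v\|^2/2}$.

**A4.** The input $u_t$ is drawn independently of $(\mathcal F_{t-1},w_t)$. It has mean zero and covariance $\sigma_u^2I_m\succ0$, and $\mathbb E e^{v^\top u_t}\le e^{\kappa_u^2\|v\|^2/2}$ for all $v$.

These are the assumptions of PHL, with the conditioning on the past and the independence of the exploration input made explicit. They take $\kappa_w=\sigma_w$ and $\kappa_u=\sigma_u$, which we do not require. Set $\sigma^2=\min\{\sigma_w^2,\sigma_u^2\}$.

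Define the normalized innovation $\xi_t=(w_t/\kappa_w,\,u_t/\kappa_u)$ and the matrix $L=[\kappa_wI_n\ \ \kappa_uB^\star]$. Unrolling (1) gives

$$y_t=\sum_{k=0}^tH_k\xi_{t-k},\qquad H_0=\begin{bmatrix}L\\0\\ [\,0\ \ \kappa_uI_m]\end{bmatrix},\qquad H_k=\begin{bmatrix}(A^\star)^kL\\(A^\star)^{k-1}L\\0\end{bmatrix}\quad(k\ge1). \tag{5}$$

Stability is used only to ensure that the following gain is finite:

$$h=\sum_{k\ge0}\|H_k\|\le\kappa_u+2\|L\|\sum_{k\ge0}\|(A^\star)^k\|<\infty .$$

**Proposition 1.** *(Explicit coverage radius). Let $T\ge1$ and $\delta\in(0,1]$, and put $\ell=d\log9+\log(2/\delta)$. With probability at least $1-\delta$,*

$$\|\widehat\Omega-\Omega^\star\|\le\eta_T(\delta):=h^2\left(11\sqrt{\frac\ell T}+\frac{8\ell}T\right). \tag{6}$$

*On this event, $\Omega^\star\in\mathcal U$ for the radius $\epsilon=d^{1/p}\eta_T(\delta)$.*

The main theorem accepts any valid deviation bound, so it does not depend on the constants in (6).

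**Theorem 2.** *(Identification error). Assume A1–A4. Let $p\in[1,\infty]$, $\delta\in(0,1]$ and $T\ge2$. Let $\eta>0$ satisfy $\mathbb P[\|\widehat\Omega-\Omega^\star\|\le\eta]\ge1-\delta$, and let $\epsilon\ge n^{1/p}\eta$. Then, with probability at least $1-\delta$, every robust LSE satisfies*

$$\|\widehat\theta-\theta^\star\|\le\frac{4\epsilon}{\sigma^2}\big(1+2\|\theta^\star\|\big). \tag{7}$$

*The same holds for $T=1$ if $\eta\ge\sigma^2/2$. In particular, (7) holds for every $T\ge1$ with $\epsilon=d^{1/p}\eta_T(\delta)=\mathcal O(1/\sqrt T)$.*

For comparison, Theorem 2 of PHL asserts that after a burn-in time, with probability at least $1-\delta$,

$$\|\widehat\theta-\theta^\star\|\le\frac{\epsilon(\delta)\sqrt{\min\{n,m\}}}{\widehat\alpha}\Big(2+2\|\theta^\star\|+\big\|\nabla_\theta\|G(\theta^\star)\|_q\big\|\Big),\qquad \widehat\alpha=\frac{3\sigma^2}{3200}. \tag{8}$$

Their radius $\epsilon(\delta)$, constructed in their Appendix A.3, is an operator-norm deviation bound $\eta$ transferred to the Schatten $p$-norm by norm equivalence. That is, $\epsilon(\delta)=d^{1/p}\eta$. Since $d\ge n$, Theorem 2 applies to this radius. The right side of (8) is more than $266\sqrt{\min\{n,m\}}$ times that of (7), so (8) follows in full.

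For $p<\infty$, one might instead calibrate a smaller radius directly in the Schatten $p$-norm. The next statement covers that choice. It is not used in the proof of Theorem 2.

**Proposition 2.** *(Arbitrary covering radius). Let $T\ge2$ and $\epsilon>0$. Whenever $\Omega^\star\in\mathcal U$, every robust LSE satisfies*

$$\|\widehat\theta-\theta^\star\|_F\le\frac{12\,\epsilon\,n^{1/(2q)}}{\sigma^2}\sqrt{1+\|\theta^\star\|^2}.$$

Thus every covering radius yields (8) with $\sqrt n$ in place of $\sqrt{\min\{n,m\}}$. This is also the factor that the argument of PHL supports, because their inequality (38) compares the Frobenius and operator norms of an $n\times(n+m)$ matrix.

## 5 CONCLUDING REMARKS

The guarantee for the robust LSE follows from one deterministic comparison and one concentration event. The radius that covers the sampling error also regularizes the normal equation enough to invert it, which is why no burn-in time appears.

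Like the original theorem, our result requires strict stability. We have not tried to optimize its dependence on the gain $h$.

## A APPENDIX

### A.1 PROOF OF THEOREM 1

*Proof.* **The normal equation.** By Hölder's inequality, the maximum in (3) is at most $\operatorname{tr}(G\widehat\Omega)+\epsilon\|G\|_q$, where $G=G(\theta)$. Diagonalizing $G\succeq0$ gives a matrix $D\succeq0$ with $\|D\|_p=1$ and $\operatorname{tr}(GD)=\|G\|_q$. So the bound is attained at $\widehat\Omega+\epsilon D\in\mathcal U$. Since $G$ and $I_n+\theta\theta^\top$ have the same nonzero eigenvalues, (3) minimizes

$$\operatorname{tr}\big(G(\theta)\widehat\Omega\big)+\epsilon\|I_n+\theta\theta^\top\|_q .$$

This function is continuous and coercive, so a minimizer exists. Fix one and put $P=I_n+\widehat\theta\widehat\theta^\top\succ0$. By (2), the first-order condition is

$$\widehat\theta\widehat E+\epsilon S\widehat\theta=\widehat W, \tag{9}$$

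where $S\succeq0$ is as follows.

- If $q<\infty$, differentiating $(\operatorname{tr}P^q)^{1/q}$ gives $S=(P/\|P\|_q)^{q-1}$. Since $\|P\|_q\le n^{1/q}\|P\|$, we have $n^{-1/p}\le\|S\|\le1$.
- If $q=\infty$, the penalty is $1+\max_{\|v\|=1}\|\theta^\top v\|^2$. By Danskin's formula (Bertsekas, 1999, Proposition B.25), its subdifferential is the convex hull of the gradients $2vv^\top\theta$ at the maximizing vectors $v$. Hence $S$ has trace one and range in the top eigenspace of $P$. Here $p=1$, so again $n^{-1/p}\le\|S\|\le1$.

In both cases $S$ and $P$ share a top unit eigenvector $v$. It satisfies

$$Sv=\|S\|v,\qquad \|v^\top\widehat\theta\|=\|\widehat\theta\|. \tag{10}$$

**Comparison with ridge regression.** Let $r=\epsilon\|S\|$ and $R=(\widehat E+rI)^{-1}$. The ridge estimate with parameter $r$ is

$$\theta_r=\widehat WR=\theta^\star\widehat ER+NR=\theta^\star+(N-r\theta^\star)R, \tag{11}$$

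and (9) can be rewritten as

$$\widehat\theta=\theta_r+(rI-\epsilon S)\,\widehat\theta R. \tag{12}$$

By (10), multiplying (12) on the left by $v^\top$ removes the last term. Since $\|\widehat ER\|\le1$ and $\|R\|\le1/r$, we obtain

$$\|\widehat\theta\|=\|v^\top\theta_r\|\le\|\theta^\star\|+\|N\|/r .$$

Now combine (11) and (12), using $0\preceq rI-\epsilon S\preceq rI$:

$$\|\widehat\theta-\theta^\star\|\le\big(\|N\|+r\|\theta^\star\|+r\|\widehat\theta\|\big)\|R\|\le\frac{2\,(\|N\|+r\|\theta^\star\|)}{\lambda_{\min}(\widehat E)+r}.$$

Finally, $\epsilon n^{-1/p}\le r\le\epsilon$, which gives (4). $\square$

### A.2 PROOF OF PROPOSITION 1

*Proof.* By A2–A4, given $\mathcal F_{t-1}$, the vector $\xi_t$ is centered, has a deterministic covariance, and satisfies

$$\mathbb E[e^{a^\top\xi_t}\mid\mathcal F_{t-1}]\le e^{\|a\|^2/2}\qquad\text{for all }a. \tag{13}$$

Let $\zeta=a^\top\xi_t$ with $\|a\|\le1$, and let $g$ be an independent standard normal variable. Then

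$$\mathbb E[e^{\zeta^2/4}\mid\mathcal F_{t-1}]=\mathbb E[e^{g\zeta/\sqrt2}\mid\mathcal F_{t-1}]\le\mathbb E\,e^{g^2/4}=\sqrt2. \tag{14}$$

Fix a unit vector $v\in\mathbb R^d$, and write $H_k^\top v=\|H_k\|a_k$ with $\|a_k\|\le1$. By (5),

$$Y:=\frac T{h^2}\,v^\top(\widehat\Omega-\Omega^\star)v=\sum_{j,k\ge0}\frac{\|H_j\|\|H_k\|}{h^2}\,(X_{jk}-\mathbb EX_{jk}), \tag{15}$$

where

$$X_{jk}=\sum_{t=\max\{j,k\}}^{T-1}(a_j^\top\xi_{t-j})(a_k^\top\xi_{t-k})$$

and empty sums are zero. We claim that

$$\mathbb E\,e^{s(X_{jk}-\mathbb EX_{jk})}\le e^{7s^2T}\qquad\text{for }|s|\le\tfrac14. \tag{16}$$

**Equal lags.** Comparing power series gives $e^{s\zeta^2}\le1+s\zeta^2+16s^2(e^{\zeta^2/4}-1)$. The conditional variance of $\zeta$ is deterministic and $16(\sqrt2-1)<7$, so (14) yields

$$\mathbb E[e^{s\zeta^2}\mid\mathcal F_{t-1}]\le1+s\,\mathbb E\zeta^2+7s^2\le e^{s\mathbb E\zeta^2+7s^2}.$$

Successive conditioning proves (16) for $j=k$.

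**Unequal lags.** By symmetry, assume $j<k$. Put $\beta_t=a_k^\top\xi_{t-k}$ and $V=\sum_{t=k}^{T-1}\beta_t^2$. Each $\beta_t$ is $\mathcal F_{t-j-1}$-measurable. Hence $\mathbb EX_{jk}=0$, and successive conditioning with (13) gives

$$\mathbb E\,e^{2sX_{jk}-2s^2V}\le1.$$

Since $8s^2\le1$, Jensen's inequality and (14) give $\mathbb E[e^{2s^2\beta_t^2}\mid\mathcal F_{t-k-1}]\le2^{4s^2}$. Therefore $\mathbb E e^{2s^2V}\le2^{4s^2T}$. By Cauchy–Schwarz,

$$\mathbb E\,e^{sX_{jk}}\le\big(\mathbb E\,e^{2sX_{jk}-2s^2V}\big)^{1/2}\big(\mathbb E\,e^{2s^2V}\big)^{1/2}\le2^{2s^2T},$$

which proves (16).

**Averaging.** The weights in (15) sum to one, so convexity of the exponential gives $\mathbb Ee^{sY}\le e^{7s^2T}$ for $|s|\le1/4$. By Markov's inequality, $\mathbb P[|Y|>7sT+\ell/s]\le2e^{-\ell}$ for $0<s\le1/4$. Taking $s=\min\{1/4,\sqrt{\ell/(7T)}\}$, we get

$$\mathbb P\big[|Y|>2\sqrt{7\ell T}+4\ell\big]\le2e^{-\ell}=9^{-d}\delta .$$

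There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|Z\|\le2\max_{v\in\mathcal N}|v^\top Zv|$ for every symmetric $d\times d$ matrix $Z$ (Vershynin, 2012, Lemmas 5.2 and 5.4). A union bound over $\mathcal N$ proves (6), because $4\sqrt7<11$. Coverage follows from $\|Z\|_p\le d^{1/p}\|Z\|$. $\square$

### A.3 PROOF OF THEOREM 2

*Proof.* By A2 and A4, $\mathbb E[w_tz_t^\top]=0$ and $\mathbb E[u_tx_t^\top]=0$. The first identity and (1) give $\mathbb E[x_tx_t^\top]\succeq\Sigma_w$ for $t\ge1$. The second then gives $\mathbb E[z_tz_t^\top]\succeq\sigma^2I$ for $t\ge1$. Averaging over $t$, we have

$$W^\star=\theta^\star E^\star,\qquad E^\star\succeq(1-1/T)\,\sigma^2I. \tag{17}$$

Work on the event $\|\widehat\Omega-\Omega^\star\|\le\eta$. Each block of $\widehat\Omega-\Omega^\star$ has norm at most $\eta\le\epsilon$, so

$$\|N\|=\|(\widehat W-W^\star)-\theta^\star(\widehat E-E^\star)\|\le\epsilon\,(1+\|\theta^\star\|).$$

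For $T\ge2$, the denominator in (4) satisfies

$$\lambda_{\min}(\widehat E)+\epsilon n^{-1/p}\ \ge\ \lambda_{\min}(\widehat E)+\eta\ \ge\ \lambda_{\min}(E^\star)\ \ge\ \sigma^2/2 .$$

For $T=1$ it is at least $\eta$, which is at least $\sigma^2/2$ by hypothesis. Substituting these bounds into (4) proves (7).

Proposition 1 allows the choice $\eta=\eta_T(\delta)$. This includes $T=1$, since $\eta_1(\delta)\ge h^2\ge\kappa_u^2\ge\sigma_u^2$. $\square$

### A.4 PROOF OF PROPOSITION 2

*Proof.* Write the objective in (3) as $f+\psi$, where

$$f(\theta)=\operatorname{tr}\big(G(\theta)\Omega^\star\big),\qquad \psi(\theta)=\max_{\Omega\in\mathcal U}\operatorname{tr}\big(G(\theta)(\Omega-\Omega^\star)\big).$$

Since $\Omega^\star\in\mathcal U$, we have $\psi\ge0$ and $\|\Omega-\Omega^\star\|_p\le2\epsilon$ on $\mathcal U$.

Put $x=\|\widehat\theta-\theta^\star\|_F$ and $b=\|[I_n\ \ {-\theta^\star}]\|_{2q}$, so that $\|G(\theta^\star)\|_q=b^2$. Expanding $G(\widehat\theta)$ around $\theta^\star$ and using Hölder's inequality with $\|\cdot\|_{2q}\le\|\cdot\|_F$ gives

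$$\|G(\widehat\theta)-G(\theta^\star)\|_q\le2bx+x^2.$$

By (17) and the optimality of $\widehat\theta$,

$$\frac{\sigma^2}2x^2\le f(\widehat\theta)-f(\theta^\star)\le\psi(\theta^\star)-\psi(\widehat\theta)\le2\epsilon\min\{b^2,\ 2bx+x^2\}\le6\epsilon bx .$$

The last step uses the first entry of the minimum when $x\ge b$, and the second otherwise. Hence $x\le12\epsilon b/\sigma^2$, and the claim follows from $b^2\le n^{1/q}(1+\|\theta^\star\|^2)$. $\square$
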